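# Product Design under Analytic Choice Models: Which Products Must Be Redesigned Together in an Evolving Product Line

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition** A firm renews its product line in batches. Each time, it optimizes the quality and prices of some products and keeps the rest. We call its calendar of batches *exact* if a line that no batch can improve is globally optimal, whatever the margins and feasible designs. We ask which calendars are exact.

**Academic/Practical Relevance** Li, Webster and Yu (2020) solve one renewal step under the multinomial logit (MNL) model. We determine when such steps suffice under every choice model whose purchase probabilities are positive and real analytic on connected open design spaces.

**Methodology** We define a differential test for whether two products are coupled and analyze the resulting graph.

**Results** Every such model partitions its products uniquely into *modules*, and a calendar is exact if and only if each module lies inside a batch. On compact menus, customers move between modules as in a Markov chain. Sharper results hold for analytic additive random utility models whose noise has finite mean and a positive continuous density. Such a model has several modules exactly when its surplus is a multiple of the logarithm of a block-additive function. The module condition remains necessary with continuous prices, convex quality costs and any positive price-quality interaction. With nonnegative margins and free withdrawal of products, the worst-case profit ratio over models with given modules is the reciprocal of a fractional covering number.

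**Managerial Implications** Redesigning one product at a time is exact under MNL, and one nest at a time under nested logit. Under nonsingular probit, or mixed logit with bounded nonconstant random intercepts, an exact calendar must include a relaunch of the whole line.

**Keywords:** *Product Line Design, Pricing, Discrete Choice, Modularity*

## 1 Introduction

Few firms rebuild a product line all at once. A carmaker refreshes some models each year, and a hotel revises a few packages each season. Each decision treats the remaining products as given. The practice presumes that if every product gets its turn, and every turn is optimized, nothing is lost in the end.

Table 1 shows how this can fail. Three products form one nest of a nested logit model with dissimilarity parameter $1/2$. Product $i$ sells with probability $v_i/(V+\sqrt V)$, where $V=v_1+v_2+v_3$. Each product has a current design with $v_i=3$ and margin 1, and a premium design with $v_i=0.12$ and margin 3. A firm that redesigns at most two products at a time never moves, although a full relaunch raises profit by half.

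**Table 1: Profit from a Partial or Full Relaunch.**

| Products redesigned | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Profit | 0.750 | 0.740 | 0.738 | 1.125 |

Li et al. (2020) optimize the quality and prices of new products in the presence of existing ones, under MNL demand with a price-quality interaction. They anticipate extensions to richer logit models. This paper addresses the question behind that program: for a given choice model, which products must be designed together?

Our contributions are threefold.

First, we answer this question for all positive analytic choice models, with any number of products and attributes. The answer is always a partition. Redesigning one module at a time is exact, yet each module has an instance in which profit rises only if all of its products change at once. Thus coordination needs are transitive. If product 1 must sometimes move with product 2, and 2 with 3, then all three must sometimes move together (Theorems 1 and 2).

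Second, we identify the modules of additive random utility models under a regularity condition (Assumption 2). Whenever there are several, the design problem separates through a single fixed-point equation, of which the equation of Li et al. is the MNL case. The module condition is necessary even within their continuous quality-price formulation (Theorems 3 and 4).

Third, for these random utility models and nonnegative margins, we find the exact worst-case loss from splitting a module, with and without free withdrawal of products (Theorem 5).

Section 2 reviews the literature, Section 3 presents the model and results, and Section 4 concludes. Proofs are in the appendix.

## 2 Literature Review

Choice-based pricing and design have mostly been studied one model at a time. Li and Huh (2011), Gallego and Wang (2014) and Gallego and Topaloglu (2014) exploit the separation of nested logit problems by nest. Zhang et al. (2018) solve pricing under generalized extreme value (GEV) models with a common price sensitivity. Dong et al. (2019) solve pricing under a version of the Markov chain model of Blanchet et al. (2016). Shao and Kleywegt (2020) optimize several attributes under MNL, Markov chain and certain nested logit models. These papers derive tractability from an assumed structure. We start with an arbitrary analytic model, find its finest decomposition, and prove that no finer one works.

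Difficulties with local optimization are also well documented, beginning with Hanson and Martin (1996). Pham and Mai (2026) report inferior local solutions in constrained nested logit pricing. Zhu et al. (2026) prove that mixed logit pricing on price ladders is NP-hard and observe large losses from local search. These results do not identify which joint changes are needed.

The question of when local optima are global goes back to team theory (Radner 1962) and exact neighborhoods (Savage 1976). Page (1996) and Marengo and Dosi (2005) study decompositions of a single objective into blocks that may overlap. We require exactness for all margins, and show that under analyticity the required blocks never overlap.

Three ideas below have classical antecedents. For a Markov chain, identity (2) is the policy improvement identity of Howard (1960). We derive it without assuming a chain. The operator (1) has the form of the Laplace equation of a conjugate net, and Lemma 1 is a compatibility calculation of the kind used in that theory (Bobenko and Suris 2008). Theorem 3 parallels the classifications of production functions with constant elasticities of substitution by Uzawa (1962) and McFadden (1963). Its log-sum form is the one underlying the demand systems of Nocke and Schutz (2018).

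## 3 Model

Let $N=\{1,\dots,n\}$ be the set of products. Product $i$ has a design $z_i$, such as a quality-price pair, in a connected open set $Z_i\subseteq\mathbb R^{d_i}$. Given a line $z\in Z=\prod_iZ_i$, a customer buys product $i$ with probability $q_i(z)$, where $\sum_iq_i\le1$.

**Assumption 1.** *Each $q_i$ is positive and real analytic on $Z$.*

An *instance* specifies a nonempty menu $C_i\subseteq Z_i$ and a margin function $m_i:C_i\to\mathbb R$ for each product. The firm maximizes
$$\pi(z)=\sum_{i\in N}m_i(z_i)\,q_i(z)\qquad\text{over } C=\prod_iC_i .$$

A *calendar* $\mathcal F$ is a family of subsets of $N$, called *batches*, whose union is $N$. A line $z^0\in C$ is *stable* if $\pi(z_I,z^0_{-I})\le\pi(z^0)$ for every batch $I$ and every feasible $z_I$. The calendar is *exact* if, in every instance, every stable line is optimal. With finite menus, a firm that cycles through its batches and accepts only strict improvements stops at a stable line. An exact calendar therefore brings it to the optimum.

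### 3.1 Modules and Exact Calendars

Let $r$ be a coordinate of $z_i$ and $s$ a coordinate of $z_j$, where $i\ne j$. Define
$$L_{rs}f=\partial_r\partial_sf-(\partial_s\log q_i)\,\partial_rf-(\partial_r\log q_j)\,\partial_sf. \tag{1}$$
Products $i$ and $j$ are *coupled* if $L_{rs}q_k$ is not identically zero for some such $r,s$ and some $k\in N$. The *modules* are the connected components of the graph of coupled pairs. They depend only on demand. Write $Q_M=\sum_{i\in M}q_i$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) In every instance, for all $z,z^0\in C$,*
$$\pi(z)-\pi(z^0)=\sum_{\text{modules }M}\frac{Q_M(z)}{Q_M(z_M,z^0_{-M})}\Big[\pi(z_M,z^0_{-M})-\pi(z^0)\Big]. \tag{2}$$

*(ii) For every module $M$, there are an instance and a line with the following properties. All margins are positive. Each product in $M$ has two designs, and every other product has one. Changing any nonempty proper subset of $M$ strictly lowers profit, while changing all of $M$ strictly raises it.*

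*(iii) A calendar is exact if and only if every module is contained in some batch.*

Identity (2) expresses the gain from any redesign, however large, as a positive combination of gains from redesigning single modules. Part (ii) shows that overlapping batches cannot replace a batch containing the whole module.

Modules also have a behavioral meaning. Call the model *Markov over a partition* on $C$ if the following process generates its purchase probabilities there. A customer starts at block $B$ with a fixed probability $\lambda_B$, or leaves at once. At $B$ she buys one of its products, moves to another block, or leaves, with probabilities that depend only on $z_B$.

**Theorem 2.** *Under Assumption 1, the model is Markov over its modules on every product of compact menus. If another partition has this property, each of its blocks is a union of modules.*

We remark that Theorem 1(iii) fails for models that are merely smooth. Take four products with scalar designs, and let $q_1$ depend only on $z_1$. For $j=2,3,4$, let $q_j$ depend only on $(z_1,z_j)$, with $\partial_1\partial_j\log q_j\not\equiv0$. Suppose $q_j=\bar q_j(z_j)$ unless $z_1\in U_j$, where $U_2,U_3,U_4$ are disjoint intervals. The coupling graph is connected. Yet for a stable $z^0$ and any $z$, some $U_j$ contains neither $z_1$ nor $z_1^0$, so replacing $z_j$ by $z_j^0$ does not lower $\pi(z)$. The three triples containing product 1 therefore form an exact calendar.

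### 3.2 Quality and Price Optimization under Random Utility

Now let product $i$ have utility $u_i+\epsilon_i$, and let the no-purchase option have utility zero. The design determines $u_i$ and does not affect the law of $\epsilon$. The expected surplus is
$$W(u)=\mathbb E\max\{0,u_1+\epsilon_1,\dots,u_n+\epsilon_n\}.$$

**Assumption 2.** *The vector $\epsilon$ has finite mean and a positive continuous density on $\mathbb R^n$, and $W$ is real analytic on $\mathbb R^n$.*

Subscripts on $W$ denote derivatives. It is standard that $q=\nabla W$ (McFadden 1981). Raising $u_j$ draws customers from every other option at a positive rate. Hence
$$W_{ij}<0\quad(i\ne j),\qquad \sum_iW_{ij}>0, \tag{3}$$
and $\nabla^2W$ is positive definite. Both $W$ and $q$ extend continuously to $[-\infty,\infty)^n$, where $u_i=-\infty$ means that product $i$ is withdrawn.

Assumption 1 holds with $z_i=u_i$. It also holds with $z_i=(u_i,m_i)$, and the modules are the same. Thus Theorem 1 covers arbitrary menus of utility-margin pairs.

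**Theorem 3.** *Suppose Assumption 2 holds.*

*(i) Products $i$ and $j$ are uncoupled if and only if $W_{ij}/(q_iq_j)$ is constant.*

*(ii) Consider a partition with at least two blocks. Its blocks are unions of modules if and only if, for some $\sigma>0$ and analytic functions $H_B$,*
$$W(u)=\sigma\log\Big(1+\sum_BH_B(u_B)\Big). \tag{4}$$

If there are several modules, (4) gives
$$\pi=\frac{\sum_MR_M}{1+\sum_MH_M},\qquad R_M=\sigma\sum_{i\in M}m_i\,\partial_iH_M. \tag{5}$$
So $\pi\le\theta$ exactly when $\sum_M(R_M-\theta H_M)\le\theta$. The optimal profit, when attained, solves
$$\theta=\sum_M\max_{z_M}\,(R_M-\theta H_M).$$
Under MNL, with one-point menus for existing products, this is the fixed-point equation of Li et al. (2020).

**Corollary 1.** *Suppose Assumption 2 holds.*

*(i) In a GEV model, $W=\log(1+G(e^{u_1},\dots,e^{u_n}))$ with $G$ homogeneous of degree one, $i$ and $j$ are coupled if and only if $\partial_i\partial_jG\not\equiv0$. In nested and cross-nested logit with dissimilarity parameters in $(0,1]$, this means that they share a nest with parameter below one.*

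*(ii) If $\epsilon$ is a nonsingular Gaussian vector, every pair is coupled.*

*(iii) In mixed logit with a bounded nonconstant vector of random intercepts, every pair is coupled.*

*(iv) If $\epsilon_i=\eta_i-\eta_0$ with $\eta_0,\dots,\eta_n$ integrable and i.i.d., then either every pair is coupled or the model is MNL up to the scale of utility.*

The instances in Theorem 1(ii) have finite menus. One might hope that continuous quality and prices would let the firm escape gradually. To test this, we adopt the specification of Li et al. (2020):
$$u_i=x_i-b_ip_i+\beta x_ip_i+a_i,\qquad m_i=p_i-c_i(x_i). \tag{6}$$
Quality $x_i$ ranges over $[0,x_i^+]$, where $b_i-\beta x_i^+>0$. The price $p_i$ is unrestricted.

**Theorem 4.** *Suppose Assumption 2 holds. Fix any $\beta>0$ and any module $M$. There are parameters $a_i,b_i,x_i^+$ and smooth, positive, increasing, convex costs $c_i$ for which problem (6) has a line with positive markups that*

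*(i) is optimal among all lines that leave at least one product of $M$ unchanged, and*

*(ii) is not optimal.*

*Consequently, a calendar is exact for the class of problems (6) if and only if every module is contained in a batch.*

The interaction term drives the proof. It lets quality control price sensitivity, so the best margin attainable at a given utility becomes a convex function of that utility, with adjustable curvature.

### 3.3 Effect of Existing Products on Profit

We next measure the loss from a calendar that splits a module. Suppose withdrawal is on every menu, and that while redesigning a batch the firm may also withdraw any other products. Call a line *strongly stable* if no such step raises profit. Define
$$\chi(M)=\min\Big\{\sum_{I\in\mathcal F}\nu_I:\ \nu\ge0,\ \sum_{I\ni i}\nu_I\ge1\ \text{ for all } i\in M\Big\},\qquad \chi=\max_M\chi(M).$$
This fractional covering number equals one exactly when every module lies in a batch.

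**Theorem 5.** *(i) Under Assumption 2 and with nonnegative margins, every strongly stable line $z^0$ satisfies $\pi(z^0)\ge\pi(z)/\chi$ for every feasible $z$.*

*(ii) For every partition and calendar, the factor $1/\chi$ is best possible over nested logit models with those modules.*

*(iii) Without withdrawal, consider a nested logit model with a common dissimilarity parameter $\gamma\in(0,1)$. If some nest lies in no batch, a stable line can earn an arbitrarily small fraction of the optimal profit, even with nonnegative margins.*

For example, suppose any $k$ products can be redesigned together and the largest module has $\ell\ge k$ products. The guarantee in (i) is $k/\ell$, however long the line is. Our examples approach this bound as $\gamma\to1$, although MNL itself has no loss.

## 4 Conclusion and Discussion

Under positive analytic demand, the products that must be designed together form a partition determined by demand alone. The choice of a demand model thus carries an organizational conclusion. MNL says that any calendar is exact. Probit and random-intercept mixed logit, under the conditions of Corollary 1, say that exactness requires a full relaunch.

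The negative results are worst-case statements over costs and menus, and a particular instance may have no inferior stable line. We also do not claim that optimizing a module is computationally easy. Bounding the loss for weakly coupled models on realistic menus remains open.

## References

Blanchet, J., G. Gallego, and V. Goyal. 2016. A Markov chain approximation to choice modeling. *Operations Research* 64 (4): 886–905.

Bobenko, A. I., and Y. B. Suris. 2008. *Discrete differential geometry: Integrable structure*. American Mathematical Society.

Dong, J., A. S. Simsek, and H. Topaloglu. 2019. Pricing problems under the Markov chain choice model. *Production and Operations Management* 28 (1): 157–175.

Gallego, G., and H. Topaloglu. 2014. Constrained assortment optimization for the nested logit model. *Management Science* 60 (10): 2583–2601.

Gallego, G., and R. Wang. 2014. Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. *Operations Research* 62 (2): 450–461.

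Hanson, W., and K. Martin. 1996. Optimizing multinomial logit profit functions. *Management Science* 42 (7): 992–1003.

Howard, R. A. 1960. *Dynamic programming and Markov processes*. MIT Press.

Li, H., and W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* 13 (4): 549–563.

Li, H., S. Webster, and G. Yu. 2020. Product design under multinomial logit choices: Optimization of quality and prices in an evolving product line. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2019.0788.

Marengo, L., and G. Dosi. 2005. Division of labor, organizational coordination and market mechanisms in collective problem-solving. *Journal of Economic Behavior & Organization* 58 (2): 303–326.

McFadden, D. 1963. Constant elasticity of substitution production functions. *Review of Economic Studies* 30 (2): 73–83.

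McFadden, D. 1981. Econometric models of probabilistic choice. In *Structural analysis of discrete data with econometric applications*. MIT Press.

Nocke, V., and N. Schutz. 2018. Multiproduct-firm oligopoly: An aggregative games approach. *Econometrica* 86 (2): 523–557.

Page, S. E. 1996. Two measures of difficulty. *Economic Theory* 8 (2): 321–346.

Pham, H. G., and T. Mai. 2026. Constrained nested-logit pricing: An exact reformulation and global optimization method. arXiv:2611.09023.

Radner, R. 1962. Team decision problems. *Annals of Mathematical Statistics* 33 (3): 857–881.

Savage, S. L. 1976. Some theoretical implications of local optimization. *Mathematical Programming* 10: 354–366.

Shao, H., and A. J. Kleywegt. 2020. Tractable profit maximization over multiple attributes under discrete choice models. arXiv:2007.09193.

Uzawa, H. 1962. Production functions with constant elasticities of substitution. *Review of Economic Studies* 29 (4): 291–299.

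Zhang, H., P. Rusmevichientong, and H. Topaloglu. 2018. Multiproduct pricing under the generalized extreme value models with homogeneous price sensitivity parameters. *Operations Research* 66 (6): 1559–1570.

Zhu, H., T. He, and M. Tawarmalani. 2026. Optimal pricing under logit-based choice model. arXiv:2611.37009.

## A Appendix

We repeatedly use the following fact. A real analytic function on a connected open set either vanishes identically or has a closed zero set of measure zero.

### A.1 Two Lemmas

**Lemma 1.** *Under Assumption 1, if $i,i'$ lie in a module $M$ and $s$ is a coordinate of a product $j\notin M$, then $\partial_s\log q_i=\partial_s\log q_{i'}$.*

*Proof.* Since $M$ is connected, we may assume that $i$ and $i'$ are coupled. Choose coordinates $r$ of $z_i$ and $r'$ of $z_{i'}$ such that the vector $L_{rr'}q$ is not identically zero. Put $X=\partial_sq/q_j$ and $\tau_k=X_k/q_k$. The equations $L_{rs}q=0$ and $L_{r's}q=0$ read
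$$\partial_rX=\tau_i\,\partial_rq,\qquad \partial_{r'}X=\tau_{i'}\,\partial_{r'}q .$$
Component $i$ of the second equation and component $i'$ of the first give
$$\partial_{r'}\tau_i=(\tau_{i'}-\tau_i)\,\partial_{r'}\log q_i,\qquad \partial_r\tau_{i'}=(\tau_i-\tau_{i'})\,\partial_r\log q_{i'} .$$
Equating the mixed partial derivatives of $X$ yields
$$0=\partial_{r'}(\tau_i\,\partial_rq)-\partial_r(\tau_{i'}\,\partial_{r'}q)=(\tau_i-\tau_{i'})\,L_{rr'}q .$$
By analyticity, $\tau_i=\tau_{i'}$ everywhere. Since $\tau_k=(\partial_s\log q_k)/q_j$, the claim follows. □

**Lemma 2.** *Let $A$ be symmetric positive definite. Suppose the graph of its nonzero off-diagonal entries is connected on a nonempty index set $M$. Then there are a diagonal matrix $D$ with positive diagonal and a vector $h$ such that $h^\top(A-D)h<0$, while $A-D$ is positive definite on each hyperplane $\{v:v_j=0\}$, $j\in M$.*

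*Proof.* Say $1\in M$. For $j\in M$, the $(1,j)$ cofactor of $A-D$ is a polynomial in the diagonal entries of $D$. To see that it is nonzero, take a shortest path from $1$ to $j$. The principal submatrix on this path is tridiagonal. Hence the coefficient of $\prod_{k\text{ off the path}}D_{kk}$ is, up to sign, the product of the entries of $A$ on the edges of the path. That product is nonzero.

We can therefore choose a small positive diagonal $D_0$ such that $B=A-D_0$ is positive definite and $h=B^{-1}e_1$ has $h_j\ne0$ for all $j\in M$. By the Cauchy–Schwarz inequality,
$$v_1^2=(v^\top Bh)^2\le h_1\,v^\top Bv,$$
with equality only for multiples of $h$. Thus $B-e_1e_1^\top/h_1$ is positive definite on each of the stated hyperplanes. Take $D=D_0+t\,e_1e_1^\top$ with $t$ slightly above $1/h_1$. Definiteness on the hyperplanes persists, and $h^\top(A-D)h=h_1-th_1^2<0$. □

### A.2 Proof of Theorem 1

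*Proof.* **(i)** For given $z$ and $z^0$, identity (2) involves $m_i$ only at $z_i$ and $z_i^0$. We may thus assume that each $m_i$ is affine, and prove (2) on all of $Z$. Define the analytic functions
$$f_M(z_M)=\frac{\pi(z_M,z^0_{-M})-\pi(z^0)}{Q_M(z_M,z^0_{-M})},\qquad F=\pi-\pi(z^0)-\sum_Mf_MQ_M .$$
Since $f_M(z_M^0)=0$, the function $F$ vanishes whenever at most one module differs from $z^0$.

Let $r$ and $s$ be coordinates of products $i$ and $j$ in different modules. Let $k$ belong to a module $B$, and let $f$ be a smooth function of $z_B$. If $B$ contains neither $i$ nor $j$, then $L_{rs}(fq_k)=fL_{rs}q_k=0$. If $i\in B$, Lemma 1 gives
$$L_{rs}(fq_k)=fL_{rs}q_k+(\partial_rf)\,q_k\,(\partial_s\log q_k-\partial_s\log q_i)=0 .$$
The case $j\in B$ is symmetric. As $F$ is a constant plus a sum of such terms, $L_{rs}F=0$.

We show by induction on the order that every derivative of $F$ vanishes at $z^0$. A derivative involving at most one module vanishes because $F$ is zero on that slice. Any other derivative contains $\partial_r\partial_s$ with $r,s$ from different modules. Differentiating $L_{rs}F=0$ expresses it as a linear combination of derivatives of $F$ of lower order. By analyticity, $F\equiv0$, which is (2).

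**(ii)** Given nonzero directions $\xi_i\in\mathbb R^{d_i}$, let $\partial_i$ be the derivative along $\xi_i$, and let $L_{ij}$ be the corresponding operator (1). For $\mu\in(0,\infty)^n$, put
$$K_{ij}=\sum_k\mu_k\,L_{ij}q_k(z^0). \tag{7}$$
For a coupled pair, $K_{ij}$ is a nonzero analytic function of $(z^0,\xi,\mu)$. We may therefore choose $(z^0,\xi,\mu)$ so that $K_{ij}\ne0$ for all coupled pairs.

Fix each product $k\notin M$ at $z_k^0$ with margin $\mu_k$. For $i\in M$ and small $t_i$, give the design $z_i^0+t_i\xi_i$ the margin $\mu_i+\mu_i't_i+\mu_i''t_i^2/2$, where
$$\mu_i'=-\frac{1}{q_i(z^0)}\sum_k\mu_k\,\partial_iq_k(z^0).$$
As a function of $t\in\mathbb R^M$, profit has zero gradient at $t=0$. Its off-diagonal second derivatives there are
$$\mu_i'\,\partial_jq_i+\mu_j'\,\partial_iq_j+\sum_k\mu_k\,\partial_i\partial_jq_k=K_{ij}. \tag{8}$$
The $i$th diagonal entry is $\mu_i''q_i$ plus terms independent of $\mu''$, so the diagonal can be set freely.

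Choose a positive definite $A$ with off-diagonal entries $-K_{ij}$, and apply Lemma 2. Choose $\mu''$ so that the Hessian is $D-A$. The vector $h$ has no zero entry, because $A-D$ is positive definite on the coordinate hyperplanes. Restrict the menus to $t_i\in\{0,\varepsilon h_i\}$. Changing the products in $S\subseteq M$ changes profit by
$$\tfrac12\varepsilon^2\,h_S^\top(D-A)\,h_S+O(\varepsilon^3),$$
where $h_S$ equals $h$ on $S$ and zero elsewhere. For small $\varepsilon>0$, this is negative when $\emptyset\ne S\subsetneq M$ and positive when $S=M$. All margins remain positive.

**(iii)** If every module lies in a batch and $z^0$ is stable, every bracket in (2) is nonpositive, so $z^0$ is optimal. If some module lies in no batch, the line from (ii) is stable and not optimal. □

### A.3 Proof of Theorem 2

*Proof.* We start with the policy improvement identity. Consider vectors and matrices indexed by the blocks of a partition. Suppose $V(z)=\lambda+P(z)^\top V(z)$, where row $B$ of $P(z)$ and entry $B$ of a vector $\rho(z)$ depend only on $z_B$. If $h=\rho(z^0)+P(z^0)h$, then $V(z^0)^\top\rho(z^0)=\lambda^\top h=V(z)^\top(h-P(z)h)$. Therefore
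$$V(z)^\top\rho(z)-V(z^0)^\top\rho(z^0)=V(z)^\top\big[\rho(z)+P(z)h-h\big]. \tag{9}$$
Entry $B$ of the bracket depends only on $z_B$ and vanishes at $z_B^0$.

*Construction of the chain.* For each module $M$, let $z^M$ minimize $Q_M$ over the compact set $C$. Put $\lambda_M=Q_M(z^M)>0$, $P_{MM}=0$, and
$$\rho_M(z_M)=\frac{Q_M(z_M,z^M_{-M})}{\lambda_M},\qquad P_{BM}(z_B)=\rho_B(z_B)\,\frac{Q_M(z_B,z^M_{-B})-\lambda_M}{Q_B(z_B,z^M_{-B})}\ge0\quad(B\ne M).$$
Let $V_M=Q_M/\rho_M$. Apply (2) with base line $z^M$ and $\pi=Q_M$. The term for $M$ itself is $Q_M(z)-V_M(z)$, so
$$V_M(z)=\lambda_M+\sum_BV_B(z)\,P_{BM}(z_B).$$
Since $V$ and $\lambda$ are positive, $P(z)$ has spectral radius below one.

It remains to rescale these numbers into probabilities. Let $z^0$ maximize total sales $V^\top\rho$ over $C$, and let $h=\sum_{k\ge0}P(z^0)^k\rho(z^0)>0$. Applying (9) to changes of one module gives
$$\rho_B(z_B)+\sum_MP_{BM}(z_B)\,h_M\le h_B .$$
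Also $\lambda^\top h=\sum_iq_i(z^0)\le1$. Hence $\lambda_Bh_B$, $P_{BM}h_M/h_B$ and $\rho_B/h_B$ are valid probabilities of starting, moving and buying. The expected number of visits to $B$ is $V_Bh_B$, so a purchase occurs in $B$ with probability $Q_B$. Divide it among the products of $B$ in the proportions $q_i/Q_B$. By Lemma 1, these depend only on $z_B$.

*Converse.* Suppose the model is Markov over a partition. Let $V_B$ be the expected number of visits to $B$, and let $\rho_B$ be the expected margin earned per visit. Since all $q_i>0$, we have $V>0$ and every row of $P$ sums to less than one. By (9), a line that no single block can improve is optimal. Applying this to the instances of Theorem 1(ii) shows that no module is split between blocks. □

### A.4 Proof of Theorem 3

*Proof.* **(i)** Since $q_k=W_k$,
$$L_{ij}q_k=W_{ijk}-\frac{W_{ij}W_{ik}}{W_i}-\frac{W_{ij}W_{jk}}{W_j}=W_iW_j\,\partial_k\Big(\frac{W_{ij}}{W_iW_j}\Big).$$

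**(ii)** If (4) holds, then $W_{ij}=-W_iW_j/\sigma$ across blocks, so no such pair is coupled.

Conversely, suppose the blocks are unions of modules. By (i) and (3), each pair from different blocks satisfies $W_{ij}=-c_{ij}W_iW_j$ for a constant $c_{ij}>0$. Let $i\ne i'$ both lie outside the block of $j$. Differentiating the equations for $(i,j)$ and $(i',j)$ gives
$$W_{ii'j}-c_{ij}c_{i'j}W_iW_{i'}W_j=-c_{ij}W_{ii'}W_j=-c_{i'j}W_{ii'}W_j .$$
As $W_{ii'}<0$, we obtain $c_{ij}=c_{i'j}$. The graph of pairs from different blocks is connected, so all these constants have a common value $1/\sigma$.

The function $T=e^{W/\sigma}$ then has zero mixed derivatives across blocks, so it is a sum of functions of single blocks. It tends to one as all utilities tend to $-\infty$. Hence (4) holds with $H_B(u_B)=T(u_B,-\infty)-1$. This function is analytic because it differs from $T(u_B,0)$ by a constant. □

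### A.5 Proof of Corollary 1

*Proof.* **(i)** Put $\Gamma(u)=G(e^{u_1},\dots,e^{u_n})$. Then
$$\frac{W_{ij}}{W_iW_j}=(1+\Gamma)\frac{\Gamma_{ij}}{\Gamma_i\Gamma_j}-1 .$$
Adding $t$ to every utility has the effect of replacing $1+\Gamma$ by $e^{-t}+\Gamma$. So the expression is constant exactly when $\Gamma_{ij}\equiv0$. In cross-nested logit, every nest contributes a nonpositive term to $\Gamma_{ij}$. The term is nonzero exactly when the nest contains both products and has parameter below one.

In the remaining parts, suppose some pair is uncoupled, so that $W_{ij}=-c\,q_iq_j$ with $c>0$.

**(ii)** We have $\partial_j\log q_i=-c\,q_j\ge-c$, so $q_i$ decays at most exponentially as $u_j\to\infty$. But $q_i\le\Pr(\epsilon_i-\epsilon_j\ge u_j-u_i)$, which has a Gaussian tail. This is a contradiction.

**(iii)** Let $\zeta$ be the random intercepts and $\tilde q$ the MNL probabilities at $u+\zeta$. Then $\mathbb E[\tilde q_i\tilde q_j]=c\,\mathbb E\tilde q_i\,\mathbb E\tilde q_j$. As $u_j\to\infty$, $\tilde q_j\to1$ uniformly in $\zeta$, so $c=1$. Thus $\tilde q_i$ and $\tilde q_j$ are uncorrelated for every $u$.

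As $u_i=u_j\to\infty$, they tend to $Y$ and $1-Y$, where $Y=e^{\zeta_i}/(e^{\zeta_i}+e^{\zeta_j})$. Hence $Y$ is constant. It follows that $\tilde q_j$ is a deterministic positive multiple of $\tilde q_i$, so $\tilde q_i$ has zero variance for every $u$. Finally,
$$e^{u_i}/\tilde q_i=e^{-\zeta_i}+\sum_ke^{u_k}e^{\zeta_k-\zeta_i}.$$
Evaluating this at $n+1$ affinely independent vectors $(e^{u_k})_k$ shows that $\zeta$ is constant, a contradiction.

**(iv)** The function
$$\hat W(u_0,\dots,u_n)=\mathbb E\max_{0\le k\le n}(u_k+\eta_k)=u_0+\mathbb E\eta_0+W(u_1-u_0,\dots,u_n-u_0)$$
is symmetric. One mixed derivative of $T=e^{c\hat W}$ vanishes identically, so all do. Thus $\partial_kT=g(u_k)$ for a single function $g$. Adding $t$ to all arguments multiplies $T$ by $e^{ct}$, so $g(t)=g(0)e^{ct}$. The $n+1$ choice probabilities $\partial_k\hat W$ are therefore proportional to $e^{cu_k}$. □

### A.6 Proof of Theorem 4

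*Proof.* We first find a pricing problem with a well-behaved optimum. We then bend its margin functions slightly, and finally realize them in model (6).

**Step 1: a pricing problem.** For $\alpha\in\mathbb R^n$ and $y\in(0,\infty)^n$, let
$$f(u)=\sum_i(\alpha_i-y_iu_i)\,q_i(u),\qquad S(u)=\sum_i|u_i|\,q_i(u).$$
For $u_i\le0$ we have $|u_i|q_i\le\mathbb E[\epsilon_i\mathbf 1\{\epsilon_i\ge|u_i|\}]$. This is bounded and tends to zero as $u_i\to-\infty$. So $f$ extends continuously to $[-\infty,\infty)^n$, and for some constant $k_0$,
$$f(u)\le k_0-(\min_iy_i)\,S(u). \tag{10}$$
Moreover $S(u)\ge W(u)-\mathbb E\|\epsilon\|_1\ge\max_iu_i-2\,\mathbb E\|\epsilon\|_1$. Hence the superlevel sets of $f$ are compact in $[-\infty,\infty)^n$, and $f$ attains its maximum.

No maximizer has $u_i=-\infty$. Indeed, at a sufficiently low finite $u_i$, product $i$ has a positive margin larger than that of every other offered product. Offering it attracts a positive mass of customers and raises $f$.

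With $\circ$ denoting the entrywise product,
$$\nabla f=\nabla^2W\,\big(\alpha-\Phi_y(u)\big),\qquad \Phi_y(u)=y\circ u+(\nabla^2W)^{-1}(y\circ q).$$
We use three genericity facts.

- For fixed $y$, almost every $\alpha$ is a regular value of $\Phi_y$, by Sard's theorem. Every stationary point of $f$ then has a nonsingular Hessian.
- For fixed $y$, the finite convex function $\alpha\mapsto\max f$ is differentiable almost everywhere. At any maximizer $u$, the vector $q(u)$ is a subgradient. Since $W$ is strictly convex, $q$ is injective. So the maximizer is unique for almost every $\alpha$.
- A stationary point $u$ and its margins $\mu=\alpha-y\circ u$ determine $(\alpha,y)$ through $y_j=\sum_iW_{ij}\mu_i/q_j$ and $\alpha=\mu+y\circ u$. This smooth map of $\mathbb R^{2n}$ sends null sets to null sets. So for almost every $(\alpha,y)$, the numbers $K_{ij}$ in (7) are nonzero for all coupled pairs at all stationary points.

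By Fubini's theorem, some $(\alpha,y)$ has all three properties. Let $u^0$ be its unique maximizer, $\mu$ the margins there, and $-A$ the Hessian. Then $A$ is positive definite. By (8), $A_{ij}=-K_{ij}$, so the graph of $A$ is connected on $M$.

Also $\mu>0$. Otherwise its smallest entry $\mu_j\le0$ would give $y_jq_j=\sum_iW_{ij}\mu_i\le\mu_j\sum_iW_{ij}\le0$ by (3).

**Step 2: bending the margins.** Take $D$ and $h$ from Lemma 2, and put $\kappa_i=D_{ii}/q_i(u^0)$. For $0<\eta<\min_iy_i$, define
$$\phi_i(t)=\max_{|w|\le\eta}\Big(-wt-\frac{w^2}{2\kappa_i}\Big),\qquad g(u)=f(u)+\sum_i\phi_i(u_i-u_i^0)\,q_i(u).$$
Then $0\le\phi_i(t)\le\min\{\kappa_it^2/2,\ \eta|t|\}$, and $\phi_i(t)=\kappa_it^2/2$ near zero.

Let $\bar g\ge g$ be the function obtained by replacing each $\phi_i(t)$ with $\kappa_it^2/2$. It does not depend on $\eta$. At $u^0$ it has value $f(u^0)$, gradient zero and Hessian $D-A$. By Lemma 2, there is $\delta>0$ such that $\bar g(u)\le f(u^0)$ whenever $\|u-u^0\|\le\delta$ and $u_j=u_j^0$ for some $j\in M$.

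For $\|u-u^0\|\ge\delta$, uniqueness and compactness show that $f(u^0)-f(u)$ is bounded below by a positive constant. Together with (10), this gives a constant $k_1$ such that
$$\sum_i|u_i-u_i^0|\,q_i(u)\le k_1\big(f(u^0)-f(u)\big)\qquad\text{whenever }\|u-u^0\|\ge\delta .$$
Choose $\eta\le1/k_1$. Then $g(u)\le f(u^0)$ in this region too. We conclude that
$$g(u)\le g(u^0)\quad\text{whenever }u_j=u_j^0\text{ for some }j\in M. \tag{11}$$
On the other hand, $g=\bar g$ near $u^0$, so $g(u^0+th)>g(u^0)$ for small $t\ne0$.

**Step 3: realization.** Define $b_i$ and $x_i^+$ by $b_i=1/(y_i-\eta)$ and $b_i-\beta x_i^+=1/(y_i+\eta)$. Then $w=1/(b_i-\beta x)-y_i$ is a smooth, increasing, convex function of $x$ that maps $[0,x_i^+]$ onto $[-\eta,\eta]$. By (6), the price that delivers utility $u_i$ at quality $x$ is
$$p_i=(y_i+w)(a_i+b_i/\beta-u_i)-1/\beta .$$
Set
$$c_i(x)=(y_i+w)(a_i+b_i/\beta-u_i^0)-1/\beta-\mu_i+\frac{w^2}{2\kappa_i}.$$
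For large $a_i$, this is positive, increasing and convex in $w$, and hence in $x$. The markup is
$$p_i-c_i(x)=\alpha_i-y_iu_i-w(u_i-u_i^0)-\frac{w^2}{2\kappa_i}.$$
Its maximum over $x$ is $\alpha_i-y_iu_i+\phi_i(u_i-u_i^0)$. Thus $g(u)$ is the largest profit of any line with utilities $u$.

The line with utilities $u^0$ and $w=0$ for every product has markups $\mu>0$ and earns $g(u^0)$. It satisfies (i) by (11), and (ii) because $g(u^0+th)>g(u^0)$. The last assertion of the theorem follows from this line and Theorem 1(iii). □

### A.7 Proof of Theorem 5

*Proof.* **(i)** Let $\theta=\pi(z^0)\ge0$ and fix a feasible line $z$. For a module $M$ and a batch $I$, let $z^I$ use the designs of $z$ on $I\cap M$, withdraw $M\setminus I$, and agree with $z^0$ outside $M$. Strong stability gives $\pi(z^I)\le\theta$. Let $\nu$ attain $\chi(M)$.

Suppose first that $M=N$. Withdrawing products cannot lower the sales of those that remain, so $\sum_{i\in I}m_iq_i(z)\le\pi(z^I)\le\theta$. Multiplying by $\nu_I$ and summing gives $\pi(z)\le\chi\theta$.

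Now suppose there are several modules, so that (4) and (5) hold. For distinct $i,j\in M$, the inequality $W_{ij}<0$ reads
$$\partial_i\partial_jH_M<\frac{\partial_iH_M\,\partial_jH_M}{1+\sum_BH_B}.$$
Sending a utility outside $M$ to infinity gives $\partial_i\partial_jH_M\le0$. Hence $\psi_i=\sigma\,\partial_iH_M=q_ie^{W/\sigma}$ is nonincreasing in the other utilities of $M$. Also, $H_M$ is nondecreasing. Both facts extend by continuity to withdrawn products. Combining them with $\pi(z^I)\le\theta$ and (5),
$$\sum_{i\in I\cap M}m_i\psi_i(z)-\theta H_M(z)\ \le\ R_M(z^I)-\theta H_M(z^I)\ \le\ R_M(z^0)-\theta H_M(z^0).$$
Average over $I$ with weights $\nu_I/\chi(M)$. Since margins are nonnegative and $\chi(M)\le\chi$,
$$R_M(z)/\chi-\theta H_M(z)\le R_M(z^0)-\theta H_M(z^0).$$
The right sides sum over modules to $\theta$. By (5), $\pi(z)\le\chi\theta$.

**(ii) and (iii)** Consider the nested logit model
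$$W=\log\Big(1+\sum_B\big(\textstyle\sum_{i\in B}e^{u_i/\gamma}\big)^\gamma\Big),\qquad 0<\gamma<1,$$
whose modules are its nests by Corollary 1. If $\chi=1$, there is nothing to prove. Otherwise, let $M$ attain $\chi$, and put $\ell=|M|$ and $\theta=\ell^\gamma/(1+\ell^\gamma)$.

Fix weights $\omega_i>0$, write $\omega(S)=\sum_{i\in S}\omega_i$, and let $t>0$ be small. Each $i\in M$ has an old design with utility $0$ and margin $1$. It also has a new design with $e^{u_i/\gamma}=t\omega_i$ and margin $\theta t^{-\gamma}$. Each product outside $M$ has utility $\log t$ and margin zero, so offering it never raises profit. As $t\to0$:

- a line offering $k\ge1$ old designs has profit tending to $k^\gamma/(1+k^\gamma)$, because the new designs contribute $O(t^{1-\gamma})$;
- a line offering no old designs, and the new designs of a set $S$, has profit tending to $\theta\,\omega(S)^\gamma$.

Let $z^0$ offer all old designs, with the products outside $M$ withdrawn if withdrawal is allowed. Its profit tends to $\theta$. The ratio of this profit to that of the all-new line tends to $\omega(M)^{-\gamma}$.

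For (ii), fix $\varepsilon>0$. Linear programming duality and a small perturbation give positive weights with $\omega(M)>\chi-\varepsilon$ and $\omega(I\cap M)<1$ for every batch. A step that changes $M$ either leaves between $1$ and $\ell-1$ old designs, or offers only new designs from some $I\cap M$. In both cases the limiting profit is below $\theta$. So $z^0$ is strongly stable for small $t$. Letting $\varepsilon\to0$ and $\gamma\to1$ proves (ii).

For (iii), no batch contains $M$ and nothing can be withdrawn, so every step leaves an old design in place. Hence $z^0$ is stable for small $t$, whatever the weights. Letting $\omega(M)\to\infty$ proves (iii). □
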